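\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{float}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}

\begin{document}

\begin{abstract}
For each $n \ge 2$ and $1<C<n$, we show that there is, up to scale, exactly one non-degenerate distribution on $[0,\infty)$ for which the sum of $n$ independent copies is distributed as $C$ times their maximum. No regularity is assumed. We determine the behavior of its density at zero and, on the logarithmic scale, at infinity, and we use this to extend a non-existence theorem of Okamura. In particular, the half-normal distribution with $n=2$ is the only generalized gamma example.
\end{abstract}

\title[The sum as a multiple of the maximum]{Nonnegative random variables whose sum is distributed as a multiple of their maximum}
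\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Arnold and Villasenor \cite{AV} proved that two independent copies $X_1,X_2$ of a half-normal random variable satisfy
\begin{equation}\label{eq:AV}
X_1+X_2=\sqrt2\max\{X_1,X_2\}\quad\textup{in distribution},
\end{equation}
and that this property characterizes the half-normal distribution among sufficiently regular ones. They conjectured an analogue for $n\ge3$ half-normal variables, with the constant $(n!)^{1/n}$. Okamura \cite{Ok} refuted the conjecture by means of a general non-existence theorem, which we recall below. In this paper we classify all distributions on $[0,\infty)$ that satisfy an identity of this kind.

Throughout, $n\ge2$, and $X_1,X_2,\dots$ are independent nonnegative random variables with a common distribution which is non-degenerate, that is, not a point mass. We write $S_n\coloneqq X_1+\dots+X_n$ and $M_n\coloneqq\max\{X_1,\dots,X_n\}$, and study the identity
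\begin{equation}\label{eq:main}
S_n=CM_n\quad\textup{in distribution}.
\end{equation}
For $\alpha>0$, put
\[
C_{\alpha,n}\coloneqq\frac{\Gamma(n\alpha+1)^{1/(n\alpha)}}{\Gamma(\alpha+1)^{1/\alpha}},\qquad
\beta_{\alpha,n}\coloneqq\frac{\log n}{\log(n/C_{\alpha,n})}.
\]
The map $\alpha\mapsto C_{\alpha,n}$ is an increasing bijection from $(0,\infty)$ onto $(1,n)$; see Lemma \ref{lem:const} below.

Okamura considers strictly positive densities $f$ on $(0,\infty)$ such that
\begin{gather}
\lim_{x\to+0}\frac{f(x)}{x^{\alpha-1}}=c_1,\label{eq:zero}\\
\lim_{x\to\infty}\frac{-\log f(x)}{x^\beta}=c_2\label{eq:infty}
\end{gather}
for some positive $c_1,c_2,\alpha,\beta$. His result \cite[Theorem 1.1]{Ok} is that \eqref{eq:main} then fails for every $C$, provided that $\beta<\beta_{\alpha,n}$. It does not cover $\beta\ge\beta_{\alpha,n}$, and we know of no earlier example of \eqref{eq:main} other than \eqref{eq:AV}. Our first two theorems need no regularity assumption.

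\begin{Thm}\label{thm:class}
Let $n\ge2$ and $C\in\mathbb R$. A non-degenerate distribution on $[0,\infty)$ satisfying \eqref{eq:main} exists if and only if $1<C<n$. In this case it is unique up to scale.
\end{Thm}

\begin{Thm}\label{thm:shape}
Suppose that a non-degenerate distribution on $[0,\infty)$ satisfies \eqref{eq:main}, and define $\alpha$ by $C=C_{\alpha,n}$. Then its distribution function is log-concave, and it has a continuous, strictly positive density $f$ on $(0,\infty)$ which satisfies \eqref{eq:zero} for some $c_1>0$. Moreover, there is a continuous function $\omega\colon\mathbb R\to(0,\infty)$ with $\omega(t+\log(n/C))=\omega(t)$ such that
\begin{equation}\label{eq:tail}
-\log f(x)\sim-\log P(X_1>x)\sim x^{\beta_{\alpha,n}}\,\omega(\log x),\qquad x\to\infty.
\end{equation}
\end{Thm}

In particular, \eqref{eq:AV} characterizes the half-normal distribution among all non-degenerate distributions on $[0,\infty)$. Since $C_{1,n}=(n!)^{1/n}$, the identity conjectured in \cite{AV} holds for exactly one scale family for each $n$, although by \cite{Ok} that family is not half-normal when $n\ge3$.

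Suppose that \eqref{eq:infty} is relaxed to the requirement that $-x^{-\beta}\log f(x)$ stay between two positive constants for large $x$. By the two theorems, a density satisfying this requirement, \eqref{eq:zero}, and \eqref{eq:main} for some $C$ exists \emph{if and only if} $\beta=\beta_{\alpha,n}$. Condition \eqref{eq:infty} itself also forces $\omega$ to be constant, and this gives further obstructions. Let
\[
\gamma_n\coloneqq1+\frac{\log2}{\log(n/(n-1))}.
\]

\begin{Thm}\label{thm:non}
There is an absolute constant $n_0$ with the following property. Let $n\ge2$, and let $X_1$ have a density $f$ satisfying \eqref{eq:zero} and \eqref{eq:infty}. If $n=2$, suppose that $X_1$ is not half-normal. Then \eqref{eq:main} fails for every $C$ as soon as one of the following holds.\\
(i) $\beta\ne\beta_{\alpha,n}$.\\
(ii) $\beta\le2$ or $\beta<\gamma_n$.\\
(iii) $\alpha\le1$.\\
(iv) $n\ge n_0$.\\
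(v) $f(x)=c_1x^{\alpha-1}\exp(-c_2x^\beta)$, a generalized gamma density \cite{St}.
\end{Thm}

Case (i) contains \cite[Theorem 1.1]{Ok}. Cases (iii) and (iv) remove the restriction on $\beta$ altogether. We do not compute $n_0$. We also do not know whether $\omega$ can be constant in the remaining range, where $n<n_0$, $\alpha>1$ and $\beta_{\alpha,n}\ge\gamma_n$.

We regard \eqref{eq:main} as a fixed point equation for an order-preserving operator on distribution functions. An explicit subsolution gives existence. It also controls an arbitrary solution near zero, after which uniqueness follows from a maximum principle. These techniques are borrowed from the theory of travelling waves and from the sliding method; see \cite{We,BN}. The constants $C_{\alpha,n}$ and $\beta_{\alpha,n}$ come from the comparisons at zero and at infinity in \cite{Ok}. The factor $\omega$ arises in the same way as the periodic functions in the tails of branching process limits \cite{Ha,BB}. Our main tool for showing that it is not constant is a uniqueness theorem of Carlson.

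\section{Proofs}

\subsection{Proof of Theorem \ref{thm:class}}
We have $M_n\le S_n\le nM_n$, and by non-degeneracy each inequality is strict with positive probability. Thus \eqref{eq:main} implies $E[e^{-nM_n}]<E[e^{-CM_n}]<E[e^{-M_n}]$, so that $1<C<n$.

From now on we fix $C=C_{\alpha,n}\in(1,n)$ and put
\[
R\coloneqq n/C>1,\qquad\kappa\coloneqq n^{1/(n-1)}.
\]
We also fix $\delta\in(0,1)$ and $\tau>1$ with $\tau+(n-1)\delta=C$.

Let $\mathcal M$ be the set of nondecreasing right-continuous functions $F\colon[0,\infty)\to[0,\infty)$, not necessarily bounded. We denote by $dF$ the measure on $[0,\infty)$ which gives mass $F(x)$ to $[0,x]$. Define
\[
F*G(x)\coloneqq\int_{[0,x]}F(x-y)\,dG(y),\qquad TF(x)\coloneqq\bigl(F^{*n}(Cx)\bigr)^{1/n}.
\]
For a distribution function $F$, \eqref{eq:main} means that $TF=F$. Convolution is commutative and monotone in each factor. Hence, for $a,b>0$,
\begin{equation}\label{eq:T}
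F\le G\ \Longrightarrow\ TF\le TG,\qquad T\bigl(aF(b\,\cdot)\bigr)=a\,(TF)(b\,\cdot).
\end{equation}
For $Q_p(x)\coloneqq x^p$ with $p>0$, the Dirichlet integral gives
\begin{equation}\label{eq:power}
TQ_p=(C/C_{p,n})^p\,Q_p.
\end{equation}

We begin with the subsolution.

\begin{Lem}\label{lem:barrier}
For sufficiently small $\epsilon>0$, the distribution function $B(x)\coloneqq x^\alpha(1+x^\epsilon)^{-\alpha/\epsilon}$ satisfies $TB>B$ on $(0,\infty)$.
\end{Lem}

\begin{proof}
Let $\epsilon\le1$ and $b(t)\coloneqq\log B(e^t)$. Then
\[
b'(t)=\frac{\alpha}{1+e^{\epsilon t}},\qquad b''=-\frac{\epsilon}{\alpha}\,b'(\alpha-b').
\]
In particular, $b'$ is decreasing, and $\log b'$ and $\log(\alpha-b')$ are $1$-Lipschitz. Fix $x>0$, and put $p\coloneqq b'(\log x)\in(0,\alpha)$ and $G(u)\coloneqq B(xu)/B(x)$. We have to show that $G^{*n}(C)>1$. All constants below are independent of $x$ and $\epsilon$.

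Write $G(\delta)=e^{-a_1}$ and $G(\tau)=e^{a_2}$. Integrating $b'$, we get
\[
0<a_1\le p(1/\delta-1),\qquad p(1-1/\tau)\le a_2\le p\log\tau.
\]
If $u_1,\dots,u_n\le\tau$ and at most one of them exceeds $\delta$, then $\sum_i u_i\le C$. Therefore
\begin{align*}
G^{*n}(C)&\ge nG(\tau)G(\delta)^{n-1}-(n-1)G(\delta)^n\\
&=ne^{a_2-(n-1)a_1}-(n-1)e^{-na_1}=1+na_2+O(p^2).
\end{align*}
So there is $p_0\in(0,\alpha)$ such that $G^{*n}(C)>1$ whenever $p\le p_0$.

Now let $p>p_0$. For $t\le\log C$ we have $|b''(\log x+t)|\le\epsilon C(\alpha-p)$. Concavity of $b$ and Taylor's formula give
\[
0\le u^p-G(u)\le\tfrac12\epsilon C(\alpha-p)u^p(\log u)^2\le K\epsilon(\alpha-p),\qquad0<u\le C,
\]
for a constant $K$. Replacing the $n$ factors $Q_p$ by $G$ one at a time, we obtain
\[
Q_p^{*n}(C)-G^{*n}(C)\le nC^{(n-1)\alpha}K\epsilon(\alpha-p).
\]
On the other hand, \eqref{eq:power} and Lemma \ref{lem:const} (i) give a constant $c>0$ with
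\[
Q_p^{*n}(C)\ge1+np_0(\log C_{\alpha,n}-\log C_{p,n})\ge1+c(\alpha-p).
\]
It suffices to take $\epsilon<c/(nC^{(n-1)\alpha}K)$.
\end{proof}

We fix such an $\epsilon$ and construct a solution. Let $F_0\coloneqq\min\{Q_\alpha,1\}$ and $F_k\coloneqq T^kF_0$. Then $B\le F_0$, and $TF_0\le F_0$ by \eqref{eq:T} and \eqref{eq:power}. Also, $F_0(\lambda\,\cdot)\le\lambda^\alpha F_0$ for $\lambda\ge1$, and this inequality is preserved by $T$. Hence $F_k$ decreases to a nondecreasing function $F_*$ with
\begin{equation}\label{eq:Fstar}
B(x)\le F_*(x)\le\min\{x^\alpha,1\},\qquad F_*(\lambda x)\le\lambda^\alpha F_*(x)\quad(\lambda\ge1).
\end{equation}
Thus $F_*$ is a continuous distribution function, and $F_*(x)\sim x^\alpha$ as $x\to+0$. Since convolution is continuous under weak convergence, $TF_*=F_*$.

We turn to uniqueness, for which we need two comparison principles.

\begin{Lem}\label{lem:comp}
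Let $F,G\in\mathcal M$ be fixed points of $T$.\\
(i) If $F(x)/x^\alpha\to\infty$ as $x\to+0$, then $F$ is constant.\\
(ii) Suppose that $F$ and $G$ are continuous, $G$ is strictly increasing, $F\le G$, and $F(x_0)=G(x_0)$ for some $x_0>0$. Then $F=G$.
\end{Lem}

\begin{proof}
(i) Fix $s>0$. The function $F(x-)/B(x/s)$ is positive and lower semicontinuous on $(0,\infty)$. It tends to $\infty$ as $x\to+0$, and to $F(\infty)\in(0,\infty]$ as $x\to\infty$. Let $m$ be its infimum. If $m<F(\infty)$, then $m$ is attained at some $x_0>0$, and $m>0$. From $F\ge mB(\cdot/s)$ we get $F\ge m(TB)(\cdot/s)$. Since $TB$ is continuous,
\[
F(x_0-)\ge m\,TB(x_0/s)>mB(x_0/s)=F(x_0-),
\]
which is absurd. Hence $F(\infty)\le m<\infty$, and $F(x)\ge F(\infty)B(x/s)$ for all $x,s>0$. Letting $s\to0$ proves the assertion.

(ii) We have $F^{*n}\le F*G^{*(n-1)}\le G^{*n}$, with equality at $Cx_0$. Hence
\[
\int_{[0,Cx_0]}(G-F)(Cx_0-y)\,dG^{*(n-1)}(y)=0.
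\]
The measure $dG^{*(n-1)}$ charges every open subinterval of $(0,\infty)$, so $F=G$ on $[0,Cx_0]$. We repeat the argument with $Cx_0,C^2x_0,\dots$ in place of $x_0$.
\end{proof}

Let $\mathcal D$ be the set of non-constant fixed points $F\in\mathcal M$ of $T$ for which there is a constant $D$ with $F(2x)\le DF(x)$ for all $x>0$. Every $F\in\mathcal D$ is positive on $(0,\infty)$.

\begin{Lem}\label{lem:doubling}
The distribution function $F$ of any non-degenerate solution of \eqref{eq:main} belongs to $\mathcal D$.
\end{Lem}

\begin{proof}
Let $L(s)\coloneqq E[e^{-sX_1}]$ for $s>0$. Since $F(x)^n=P(S_n\le Cx)\le e^{sCx}L(s)^n$, we have $F(x)\le e^{sx/R}L(s)$. Fix $\theta\in(1/R,1)$. Then
\[
L(\theta s)=\theta s\int_0^\infty e^{-\theta sx}F(x)\,dx\le\frac{\theta}{\theta-1/R}\,L(s).
\]
By iteration, for each $a\ge1$ there is $K_a$ such that $L(s)\le K_aL(as)$ for all $s>0$.

We transfer this bound to $F$ by a standard Tauberian argument (cf.\ \cite{dHS}). Choose $A\ge1$ with $K_2e^{-A/2}\le1/2$. Then
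\[
L(s)\le F(A/s)+e^{-A/2}L(s/2)\le F(A/s)+L(s)/2.
\]
Hence $F(2x)\le e^2L(1/x)\le e^2K_AL(A/x)\le2e^2K_AF(x)$.
\end{proof}

\begin{Lem}\label{lem:reg}
Let $F\in\mathcal D$.\\
(i) $F(0)=0$, and $F$ is continuous and strictly increasing.\\
(ii) $F(x)/x^\alpha$ is nonincreasing on $(0,\infty)$.
\end{Lem}

\begin{proof}
(i) Lemma \ref{lem:comp} (i) gives $F(0)=0$. Let $\eta\coloneqq\inf_{x>0}F(x-)/F(x)$, so that $1/D\le\eta\le1$. With the convention $F(0-)=0$, we have for $x>0$
\[
F(x-)^n=\int_{[0,Cx]}F((Cx-y)-)\,dF^{*(n-1)}(y)\ge\eta F^{*n}(Cx)=\eta F(x)^n.
\]
Thus $\eta^n\ge\eta$. So $\eta=1$, and $F$ is continuous.

The support $\Sigma$ of $dF$ contains $0$ and some $a>0$, and it is also the support of $d(F^n)$. Since $TF=F$, we have $(x_1+\dots+x_n)/C\in\Sigma$ whenever $x_1,\dots,x_n\in\Sigma$. By induction on $k$, $ja/C^k\in\Sigma$ for all integers $0\le j\le n^k$. These points are dense in $[0,\infty)$ because $1<C<n$. Hence $F$ is strictly increasing.

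(ii) We follow the pattern of the usual proof of the Choquet--Deny theorem \cite{CD}. Fix $\lambda>1$ and write $\sup_{x>0}F(\lambda x)/F(x)=\lambda^p$, which is finite. Suppose that $p>\alpha$.

Take $x_k$ with $F(\lambda x_k)/F(x_k)\to\lambda^p$, and let $G_k\coloneqq F(x_k\,\cdot)/F(x_k)$. These are fixed points of $T$, and they are locally uniformly bounded because $F(2x)\le DF(x)$. By Helly's theorem, a subsequence converges to some $G\in\mathcal M$ at every continuity point $a>0$ of $G$. The restrictions of $dG_k$ to such intervals $[0,a]$ converge weakly, and so do their convolution powers. Consequently
\[
TG=G,\qquad G(2\,\cdot)\le DG,\qquad G(\lambda\,\cdot)\le\lambda^pG
\]
outside a countable set, and hence everywhere by right-continuity.

Moreover, $G(1-)\le1\le G(1)$ and $G(\lambda-)\le\lambda^p\le G(\lambda)$. Thus $G$ is not constant, and $G\in\mathcal D$. By (i), $G$ is continuous and strictly increasing, with $G(1)=1$ and $G(\lambda)=\lambda^p$. Lemma \ref{lem:comp} (ii) now gives $\lambda^{-p}G(\lambda\,\cdot)=G$. Therefore $m\coloneqq\sup_{x>0}G(x)/x^p$ is finite and positive. Applying $T$ to $G\le mQ_p$, we get $m\le m(C/C_{p,n})^p<m$, a contradiction. Hence $p\le\alpha$.
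\end{proof}

Let $F$ be the distribution function of a non-degenerate solution. By Lemmas \ref{lem:doubling} and \ref{lem:reg}, $F(x)/x^\alpha$ has a limit in $(0,\infty]$ as $x\to+0$. The limit is finite by Lemma \ref{lem:comp} (i), and after a change of scale it equals $1$. The continuous function $F/F_*$ then tends to $1$ both at $0$ and at $\infty$. If its supremum $m$ exceeded $1$, it would be attained, and Lemma \ref{lem:comp} (ii) would give $F=mF_*$, which is impossible. Hence $F\le F_*$, and in the same way $F_*\le F$. This proves Theorem \ref{thm:class}.

\subsection{Proof of Theorem \ref{thm:shape}}
The assertions do not depend on the scale, so we may take $F=F_*$. We write $\overline F\coloneqq1-F$.

Distributions with log-concave survival functions form a class which is closed under convolution \cite{BMP}. By reflection, the same is true of continuous log-concave distribution functions of bounded random variables. Since $F_0$ is of this kind, so is every $F_k$. The limit $F$ is therefore log-concave.

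We next study the density near zero. By \eqref{eq:Fstar}, $\log F(e^t)$ is $\alpha$-Lipschitz in $t$. Hence $F$ has a density $f$ with
\begin{equation}\label{eq:wbound}
w(x)\coloneqq xf(x)\le\alpha\min\{x^\alpha,1\}.
\end{equation}
We extend $f$ and $w$ by zero to $(-\infty,0]$, and write $\star$ for the ordinary convolution of functions. By symmetry, $yf^{\star n}(y)=n\,(w\star f^{\star(n-1)})(y)$. The right-hand side is continuous, being the convolution of a bounded function and an integrable one. Hence $F=TF$ is continuously differentiable on $(0,\infty)$. Taking $f=F'$ and differentiating $F(x)^n=F^{*n}(Cx)$, we get
\begin{equation}\label{eq:w}
F(x)^{n-1}w(x)=\frac{Cx}{n}f^{\star n}(Cx)=E\bigl[w(Cx-S_{n-1})\bigr],\qquad x>0.
\end{equation}
The function $w$ is positive on some open subinterval of $(0,Cx)$, and $S_{n-1}$ has support $[0,\infty)$. So \eqref{eq:w} shows that $f(x)>0$.

Let $f_x(u)\coloneqq x^{1-\alpha}f(xu)$ and $f_0(u)\coloneqq\alpha u^{\alpha-1}$ for $u>0$. By \eqref{eq:wbound}, $f_x\le f_0$. Moreover, $\int_0^Cf_x=x^{-\alpha}F(Cx)\to\int_0^Cf_0$ as $x\to+0$, so $f_x\to f_0$ in $L^1(0,C)$. Passing to almost everywhere convergent subsequences and using dominated convergence on the simplex, we obtain
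\[
x^{1-n\alpha}f^{\star n}(Cx)=f_x^{\star n}(C)\longrightarrow f_0^{\star n}(C)=n\alpha/C.
\]
The last equality comes from differentiating $Q_\alpha^{*n}(Cx)=x^{n\alpha}$. Together with \eqref{eq:w}, this gives $f(x)\sim\alpha x^{\alpha-1}$, which is \eqref{eq:zero}.

We now study the tail. Let $\phi(s)\coloneqq E[e^{sX_1}]$. By \eqref{eq:main},
\begin{equation}\label{eq:phi}
\phi(Cs)\le E[e^{CsM_n}]=\phi(s)^n\le n\phi(Cs),\qquad s\ge0.
\end{equation}

\begin{Lem}\label{lem:mgf}
$\phi(s)<\infty$ for every $s\ge0$.
\end{Lem}

\begin{proof}
If $S_n>Cx$ and $M_n\le\tau x$, then at least two of $X_1,\dots,X_n$ exceed $\delta x$. Hence
\[
P(M_n>x)=P(S_n>Cx)\le P(M_n>\tau x)+\binom n2\overline F(\delta x)^2.
\]
Iterating, we get $\overline F(x)\le\binom n2\sum_{j\ge0}\overline F(\delta\tau^jx)^2$. So for $a>0$, the bound $\overline F(x)=O(x^{-a})$ implies $\overline F(x)=O(x^{-2a})$. Since $\overline F(x)\le1-B(x)=O(x^{-\epsilon})$, all the numbers $m_k\coloneqq E[X_1^k]/k!$ are finite.

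Expanding the right-hand side of $C^kE[X_1^k]\le C^kE[M_n^k]=E[S_n^k]$, we obtain for $k\ge1$
\[
(C^k-n)m_k\le\sum_{\substack{k_1+\dots+k_n=k\\0\le k_i<k}}m_{k_1}\cdots m_{k_n}.
\]
The sum has at most $(k+1)^n$ terms. Choose $k_0$ with $C^k-n\ge(k+1)^n$ for $k>k_0$, and $A>0$ with $m_k\le A^k$ for $k\le k_0$. By induction, $m_k\le A^k$ for all $k$. Thus $\phi$ is finite on $[0,1/A)$, and by \eqref{eq:phi} it is finite on $[0,\infty)$.
\end{proof}

\begin{Lem}\label{lem:rate}
There is a continuous, nondecreasing, convex function $I$ on $[0,\infty)$, positive on $(0,\infty)$, such that $I(Rx)=nI(x)$ and $-\log\overline F(x)\sim I(x)$ as $x\to\infty$.
\end{Lem}

\begin{proof}
Let $x_1,\dots,x_n\ge0$ have arithmetic mean $\bar x$. Then
\[
\prod_{i=1}^n\overline F(x_i)\le P(S_n>n\bar x)=P(M_n>R\bar x)\le n\overline F(R\bar x).
\]
Since $\kappa^n=n\kappa$, the positive increasing functions $J_k(x)\coloneqq n^{-k}\log\bigl(\kappa/\overline F(R^kx)\bigr)$ satisfy
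\[
J_{k+1}(\bar x)\le\frac1n\sum_{i=1}^nJ_k(x_i).
\]
Taking all $x_i$ equal, we see that $J_k$ decreases to a nondecreasing function $I\ge0$. It satisfies $I(Rx)=nI(x)$ and $nI(\bar x)\le\sum_iI(x_i)$. The choice $x_i=(x_1+x_2)/2$ for $i\ge3$ shows that $I$ is midpoint convex. Being monotone, it is convex and continuous on $(0,\infty)$. The scaling relation gives $I(+0)=I(0)=0$.

By Markov's inequality and \eqref{eq:phi},
\[
\overline F(R^kx)\le e^{-n^kx}\phi(C^k)\le\bigl(e^{-x}\phi(1)\bigr)^{n^k}.
\]
Hence $I(x)\ge x-\log\phi(1)$, and by scaling $I>0$ on $(0,\infty)$. Finally, $J_k\to I$ uniformly on $[1,R]$ by Dini's theorem, which gives $-\log\overline F(x)\sim I(x)$.
\end{proof}

Since $R^{\beta_{\alpha,n}}=n$, we can write $I(x)=x^{\beta_{\alpha,n}}\omega(\log x)$ with $\omega$ as in Theorem \ref{thm:shape}. The following lemma therefore finishes the proof of that theorem.

\begin{Lem}\label{lem:density}
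$-\log w(x)\sim I(x)$ as $x\to\infty$.
\end{Lem}

\begin{proof}
We first bound $w$ from above. Fix $\theta\in(0,1)$, and put $g\coloneqq fe^{\theta I}$ and $v\coloneqq we^{\theta I}$. As $\overline F(X_1)$ is uniformly distributed, Lemma \ref{lem:rate} shows that $E[(1+X_1)e^{\theta'I(X_1)}]<\infty$ for every $\theta'<1$. In particular, $g,v\in L^1$.

Choose an integer $N\ge2$ so large that $p\coloneqq N/(N-1)$ satisfies $p\theta<1$ and $p(\alpha-1)>-1$. By \eqref{eq:wbound}, $g^p$ is integrable on $(0,1]$, and $g^p\le\alpha^{p-1}fe^{p\theta I}$ on $[1,\infty)$. Hence $g\in L^p$, and so $g^{\star(n-1)}\in L^p$.

If $y_i\ge0$ and $y_1+\dots+y_n=Cx$, then $\sum_iI(y_i)\ge nI(x/R)=I(x)$. Thus \eqref{eq:w} gives
\[
F(1)^{n-1}v(x)\le\bigl(v\star g^{\star(n-1)}\bigr)(Cx),\qquad x\ge1,
\]
while $v$ is bounded on $(0,1]$. By Young's inequality, if $v\in L^q$ with $1\le q\le N$, then $v\in L^{\tilde q}$ with $1/\tilde q=1/q-1/N$. After $N$ steps we find that the continuous function $v$ is bounded. As $\theta$ was arbitrary,
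\[
\liminf_{x\to\infty}\frac{-\log w(x)}{I(x)}\ge1.
\]

We next bound $w$ from below. Let $m(z)\coloneqq\min_{1\le y\le z}w(y)>0$. By convexity, $I((1+1/n)z)\ge(1+1/n)I(z)$. So by Lemma \ref{lem:rate} there is $z_0\ge n$ such that
\[
P\bigl(z<X_1\le(1+1/n)z\bigr)\ge\overline F(z)/2,\qquad z\ge z_0.
\]
If $X_1,\dots,X_{n-1}$ all lie in this interval, then $1\le nz-S_{n-1}\le z$. Hence \eqref{eq:w} with $x=Rz$ gives
\[
w(Rz)\ge m(z)\bigl(\overline F(z)/2\bigr)^{n-1},\qquad z\ge z_0.
\]
The right-hand side decreases to $0$, so for large $z$ it is also a lower bound for $m(Rz)$. Thus $\ell(z)\coloneqq-(\log m(z))/I(z)$ satisfies
\[
\ell(Rz)\le\frac{\ell(z)}n+\frac{n-1}n+o(1),\qquad z\to\infty.
\]
Since $\ell$ is locally bounded on $[1,\infty)$, this inequality shows first that $\ell$ is bounded above, and then that $\limsup_{z\to\infty}\ell(z)\le1$. As $w\ge m$, the lemma follows.
\end{proof}

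\subsection{Proof of Theorem \ref{thm:non}}
Suppose that \eqref{eq:main}, \eqref{eq:zero} and \eqref{eq:infty} all hold. The given density agrees almost everywhere with the one in Theorem \ref{thm:shape}. Comparing them at zero, we get $C=C_{\alpha,n}$. Comparing them at infinity, we get $x^{\beta_{\alpha,n}-\beta}\omega(\log x)\to c_2$. Hence $\beta=\beta_{\alpha,n}>1$ and $\omega\equiv c_2$. This settles case (i).

If $n=2$ and $\beta=2$, then $C=\sqrt2$, and $X_1$ is half-normal by \eqref{eq:AV} and Theorem \ref{thm:class}. So this combination is excluded by assumption.

For the other cases we need a precise estimate of $\phi$. Let $\rho\coloneqq\beta/(\beta-1)$, so that $C^\rho=n$. We have $\phi(s)=1+s\int_0^\infty e^{sx}\overline F(x)\,dx$ and $-\log\overline F(x)\sim c_2x^\beta$. Laplace's method gives
\[
\log\phi(s)\sim\sup_{x\ge0}(sx-c_2x^\beta),\qquad s\to\infty.
\]
The supremum is a constant multiple of $s^\rho$, and we rescale $X_1$ so that it equals $s^\rho$.

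\begin{Lem}\label{lem:exact}
Let $c\coloneqq n(1-2^{1-\rho})-1>-1$. There is a constant $K$ such that, for all $s\ge0$,
\begin{gather}
e^{s^\rho}\le\phi(s)\le\kappa e^{s^\rho},\label{eq:two-sided}\\
0\le\kappa e^{s^\rho}-\phi(s)\le Ke^{-cs^\rho}.\label{eq:error}
\end{gather}
\end{Lem}

\begin{proof}
Put $r(s)\coloneqq E[e^{sM_n}]/\phi(s)\in[1,n]$. By \eqref{eq:phi},
\[
n\log\phi(s)=\log\phi(Cs)+\log r(Cs).
\]
We iterate this identity and use $n^{-k}\log\phi(C^ks)\to s^\rho$ to obtain
\[
\log\phi(s)=s^\rho+\sum_{k\ge1}n^{-k}\log r(C^ks).
\]
Since $\sum_{k\ge1}n^{-k}\log n=\log\kappa$, this proves \eqref{eq:two-sided}.

Pairing each of the other indices with an index at which the maximum is attained, we see that $\sum_ie^{sX_i}-e^{sM_n}\le\sum_{i<j}e^{s(X_i+X_j)/2}$. Hence, by \eqref{eq:two-sided},
\[
\log\frac n{r(s)}\le n-r(s)\le\binom n2\frac{\phi(s/2)^2}{\phi(s)}\le\binom n2\kappa^2\exp\bigl(-(1-2^{1-\rho})s^\rho\bigr).
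\]
It follows that
\[
1-\frac{\phi(s)}{\kappa e^{s^\rho}}\le\log\frac{\kappa e^{s^\rho}}{\phi(s)}=\sum_{k\ge1}n^{-k}\log\frac n{r(C^ks)}\le\binom n2\kappa^2e^{-(c+1)s^\rho},
\]
which is \eqref{eq:error}.
\end{proof}

We treat case (ii). We have $\gamma_2=2$ and $\gamma_n>2$ for $n\ge3$, and $n=\beta=2$ is excluded. So we may assume that $\beta<\gamma_n$, which is equivalent to $c>0$. We claim that
\begin{equation}\label{eq:cd}
c>d\coloneqq\bigl(\max\{\cos(\pi/\rho),0\}\bigr)^\rho.
\end{equation}
If $1<\rho\le2$, then $d=0$. If $\rho>2$, then $c\ge1-2^{2-\rho}$ and $d<\cos^2(\pi/\rho)$. For $\rho\ge4$,
\[
\cos^2(\pi/\rho)\le1-4/\rho^2\le1-2^{2-\rho}.
\]
For $2<\rho\le4$, we use $(\rho-2)/\rho^2\le1/8$ and the concavity of $1-2^{2-\rho}$ to get
\[
\cos^2\frac\pi\rho\le\frac{\pi^2(\rho-2)^2}{4\rho^2}\le\frac{\pi^2}{32}(\rho-2)\le\frac38(\rho-2)\le1-2^{2-\rho}.
\]
This proves \eqref{eq:cd}.

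We use Carlson's theorem in the following form (see \cite[Section 5.8]{Ti}). Let a function be continuous on a closed half-plane, holomorphic in its interior, and $O(e^{A|t|})$ for some $A$. If it is $O(e^{-a|t|})$ on the boundary line for some $a>0$, then it vanishes identically.

By Lemma \ref{lem:mgf}, $\phi$ extends to an entire function. For $0\le\arg t\le\pi$, define
\[
\Psi(t)\coloneqq e^{(c+d)t/2}\bigl(\kappa e^t-\phi(t^{1/\rho})\bigr).
\]
By \eqref{eq:two-sided}, for complex $s$,
\[
|\phi(s)|\le\phi(\operatorname{Re}s)\le\kappa\exp\bigl((\max\{\operatorname{Re}s,0\})^\rho\bigr).
\]
Hence $\Psi(t)=O(e^{A|t|})$ for some $A$, and $|\Psi(t)|\le2\kappa e^{-(c-d)|t|/2}$ for $t<0$. For $t\ge0$, \eqref{eq:error} gives $|\Psi(t)|\le Ke^{-(c-d)t/2}$. By \eqref{eq:cd} and Carlson's theorem, $\Psi\equiv0$. This is impossible, since $\Psi(0)=\kappa-1>0$. Case (ii) is proved.

Case (iii) reduces to case (ii). Indeed, if $\alpha\le1$, then $\beta=\beta_{\alpha,n}\le\beta_{1,n}$ by Lemma \ref{lem:const} (i), and Lemma \ref{lem:const} (ii) applies.

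We treat case (iv). Suppose that solutions satisfying \eqref{eq:zero} and \eqref{eq:infty} exist for infinitely many $n$, with parameters depending on $n$, and let $n\to\infty$ along these values. By case (ii), $\beta\ge\gamma_n\to\infty$, so $\rho\to1$. Also $\kappa\to1$. With $X_1$ scaled as above, put
\[
Y_n\coloneqq(\rho-1)^{-1/\rho}X_1-(\rho-1)^{-1}.
\]
By \eqref{eq:two-sided}, $\log E[e^{sY_n}]$ differs from $(s^\rho-s)/(\rho-1)$ by at most $\log\kappa$. Hence
\begin{equation}\label{eq:slogs}
\log E[e^{sY_n}]\longrightarrow s\log s,\qquad s>0.
\end{equation}
In particular, $E[(1-e^{sY_n})^2]\to1-2s^s+(2s)^{2s}$. Choose $A>0$ so large that this limit is less than $1/16$ at $s=1/A$. Since $|1-e^y|\ge1/2$ for $|y|\ge1$, we get $P(|Y_n|\ge A)\le1/4$ for large $n$.

The distribution function $H_n$ of $Y_n$ is log-concave by Theorem \ref{thm:shape}, and $H_n(-A)\le H_n(A)/3$. Therefore $H_n(-A-y)\le3^{-y/(2A)}$ for $y\ge0$, and so $E[Y_n]\ge-3A$. Jensen's inequality and \eqref{eq:slogs} now give $s\log s\ge-3As$ for all $s>0$. This is false for small $s$, and case (iv) is proved.

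We treat case (v). Let $x_s$ be the point at which $sx-c_2x^\beta$ is maximal. Here $c_1=\beta c_2^{\alpha/\beta}/\Gamma(\alpha/\beta)$, and Laplace's method gives
\[
\phi(s)e^{-s^\rho}\sim\frac{\sqrt{2\pi\rho}}{\Gamma(\alpha/\beta)}\,\bigl(c_2x_s^\beta\bigr)^{\alpha/\beta-1/2},\qquad s\to\infty.
\]
The left-hand side tends to $\kappa$ by \eqref{eq:error}. Hence $\alpha=\beta/2$ and $2\rho=\kappa^2$. For $n=2$ this gives $\beta=2$, which is excluded.

Let $n\ge3$. The ratio $\Gamma(x+1)/(\sqrt{2\pi x}\,(x/e)^x)$ is decreasing and larger than $1$. Since $C=n^{1-1/\beta}$, we obtain
\[
n^{n\alpha-n/2}=C^{n\alpha}=\frac{\Gamma(n\alpha+1)}{\Gamma(\alpha+1)^n}<n^{n\alpha+1/2}(2\pi\alpha)^{-(n-1)/2}.
\]
Thus $\pi\beta=2\pi\alpha<n\kappa^2=2n\rho$. As $\rho/\beta=\rho-1$, this means that
\[
\pi<2n(\rho-1)=n\bigl(n^{2/(n-1)}-2\bigr).
\]
The right-hand side equals $3$ for $n=3$, is less than $2.1$ for $n=4,5,6$, and is negative for $n\ge7$. This contradiction finishes the proof of Theorem \ref{thm:non}.

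\medskip
It remains to verify the facts about the constants that were used above.

\begin{Lem}\label{lem:const}
(i) The function $\alpha\mapsto\log C_{\alpha,n}$ has a continuous positive derivative and maps $(0,\infty)$ onto $(0,\log n)$. In particular, $\beta_{\alpha,n}$ is increasing in $\alpha$.\\
(ii) $\beta_{1,2}=2$, and $\beta_{1,n}<\gamma_n$ for $n\ge3$.
\end{Lem}

\begin{proof}
(i) Let $h(x)\coloneqq x^{-1}\log\Gamma(x+1)$, so that $\log C_{\alpha,n}=h(n\alpha)-h(\alpha)$. By \cite[Lemma 2.2 (ii)]{Ok}, $h(e^t)$ is strictly convex in $t$. Thus $xh'(x)$ is strictly increasing, and $nh'(n\alpha)-h'(\alpha)>0$. The limits at the two ends follow from $h(+0)=\Gamma'(1)$ and from $h(x)=\log x-1+o(1)$ as $x\to\infty$.

(ii) The first claim follows from $C_{1,2}=\sqrt2$. Since $C_{1,n}=(n!)^{1/n}<(n+1)/2$,
\[
\beta_{1,n}<\frac{\log n}{\log(2n/(n+1))}.
\]
For $n=3$ the right-hand side equals $\gamma_3$. For $n\ge4$ it is at most
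\[
\frac{\log n}{\log(8/5)}\le1+(n-1)\log2\le\gamma_n.
\]
The first inequality here holds at $n=4$, and its left side grows more slowly than its right side for $n\ge4$. The second follows from $\log(n/(n-1))\le1/(n-1)$.
\end{proof}

\begin{table}[H]
\centering
\begin{tabular}{|c|cccc|}
\hline
$n$ & 2 & 3 & 4 & 5\\
\hline
$\beta_{1/2,n}$ & 1.53 & 1.65 & 1.74 & 1.81\\
$\beta_{1,n}$ & 2.00 & 2.19 & 2.34 & 2.47\\
$\beta_{2,n}$ & 2.83 & 3.15 & 3.40 & 3.61\\
\hline
$\gamma_n$ & 2.00 & 2.71 & 3.41 & 4.11\\
\hline
\end{tabular}
\caption{Rounded tail exponents of the solutions. The function $\omega$ is not constant when $\beta_{\alpha,n}<\gamma_n$.}
\end{table}

\begin{Rem}
(i) No non-degenerate distribution on $[0,\infty)$ satisfies \eqref{eq:main} for two different values of $n$, whatever the constants. By Theorem \ref{thm:shape}, the two identities would have the same $\alpha$ and the same tail exponent. But $\beta_{\alpha,n}$ is strictly increasing in $n$, because $\log C_{\alpha,n}/\log n$ is \cite[Proposition 2.3 (ii)]{Ok}.

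(ii) For $0<C<n$, nonnegativity follows from \eqref{eq:main}. Indeed, if real-valued $X_i$ satisfy \eqref{eq:main}, then
\[
P(S_n\le y)=P(M_n\le y/C)\le P(S_n\le ny/C).
\]
For $y<0$, iteration gives $P(S_n\le y)=0$. Thus \eqref{eq:AV} characterizes the half-normal distribution among all non-degenerate distributions on $\mathbb R$.
\end{Rem}

\end{document}
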